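\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\COST}{\mathrm{COST}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Sharp Worst-Case Cost Rates for Approximate Couplings in Multilevel Bayesian Estimation of Partially Observed Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article concerns the multilevel method of Jasra, Kamatani, Law and Zhou for partially observed diffusions. A fine and a coarse Euler path are weighted, at each of $n$ observation times, by a function $\Phi$ of their two likelihoods, originally the maximum, and the result is corrected by importance sampling. The constants in the error bounds were conjectured to be uniform in $n$. We show that they can grow exponentially, and we determine how much can be recovered by changing $\Phi$, the coupling and the levels. We assume well-specified data, log-Lipschitz observation densities, a time-uniform strong error of order one in $L^q$, $q\geq2$, and independent draws from the targets. Allowing polynomial factors in $n$, the best worst-case cost for a mean square error $\epsilon^2$ has rate $\epsilon^{-2-2/q}$ if the homogeneous function $\Phi$ is bounded by a weighted arithmetic mean, and $\epsilon^{-3}$ otherwise. In this worst-case sense the maximum does not improve on a single level for any $q$, and for $q=2$ no $\Phi$ does. The lower bounds hold in scalar double-well models, for every Markovian coupling that does not use the parameter or the data, and for all levels and sample sizes fixed in advance. Taking the maximum of the two complete likelihoods instead gives cost $\mathcal{O}(n^2\epsilon^{-2})$ under the same assumptions.
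\end{abstract}

\section{Introduction}

Bayesian inference for a diffusion observed with noise at $n$ times usually requires a time discretization. With the Euler scheme at a single step size, a mean square error (MSE) of $\epsilon^2$ typically costs $\mathcal{O}(\epsilon^{-3})$. Multilevel Monte Carlo \cite{giles} can lower this to $\mathcal{O}(\epsilon^{-2})$, but it needs coupled draws from consecutive discretizations, which are hard to obtain for posteriors.

Jasra, Kamatani, Law and Zhou \cite{jklz} resolved this with an approximate coupling. The fine path $x_{0:n}$ and the coarse path $x'_{0:n}$ move by a coupling $Q$ of the two Euler kernels, and the pair is given the artificial likelihood
\begin{equation}\label{eq:gamma}
\Gamma=\prod_{p=1}^n\Phi\big(g_\theta(x_p,y_p),g_\theta(x'_p,y_p)\big),
\end{equation}
where $g_\theta$ is the observation density. The resulting target is sampled by particle Markov chain Monte Carlo (PMCMC), and the two posteriors are recovered by importance sampling. They take $\Phi=\max$, so that the weights are at most one. For fixed $n$ and strong order one they obtain the cost $\mathcal{O}(\epsilon^{-2})$, and they conjecture that their bounds hold uniformly in $n$ \cite[Section 3.4]{jklz}. Both $Q$ and $\Phi$ are left open to other choices. The arithmetic mean is used in \cite{chada} and, for a related construction, in \cite{saporiti}. Remark 4 of the preprint of \cite{chada} asks for the optimal choice, and describes choices with bounded weights, such as the maximum, as safer.

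We determine how far this construction can be improved if the cost is to be polynomial in $n$. Call $\Phi$ \emph{subarithmetic} if it is bounded by a weighted arithmetic mean of its arguments. Consider well-specified models with log-Lipschitz $g_\theta$ whose Euler error at step $h$ is $\mathcal{O}(h)$ in $L^q$, uniformly in time, for a given $q\geq 2$. Grant the method independent draws from its targets. The least $\kappa$ for which every such model can be treated at cost $n^{\mathcal{O}(1)}\epsilon^{-\kappa}$ is then
$$
\kappa=\begin{cases}2+2/q,&\text{if $\Phi$ is subarithmetic},\\ 3,&\text{otherwise, in particular if $\Phi=\max$}.\end{cases}
$$
Here the levels, the sample sizes and $Q$ may be tuned to $n$ and $\epsilon$ but not to the data, and $Q$ depends on $\theta$ only through the dynamics. The obstruction comes from the product form \eqref{eq:gamma}: the maximum of the two complete likelihoods attains $\kappa=2$.

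The reason is as follows. For a scalar diffusion with additive noise whose drift increases somewhere, and frequent observations, we show that \emph{every} Markovian coupling lets the two paths separate with a probability polynomial in $h$. They can then be kept apart at a small price per observation. The maximum of two different densities has mass greater than one, so it can reward separation by more than this price, and separated paths take over the target. A subarithmetic $\Phi$ offers no such reward. Separated paths are then rare, but their weights are so heavy-tailed that further samples barely reduce the variance.

The closest negative results that we know concern other settings. Fang and Giles \cite{fang} study the loss of multilevel efficiency for unobserved ergodic diffusions whose strong error grows exponentially in time. They also observe numerically that synchronously coupled paths in a double well separate with polynomial probability. In our cost bounds the strong error is uniform in time, and the coupling need not be synchronous. For filtering, Jasra and Yu \cite{jasrayu} obtain time-uniform bounds on the asymptotic variance of some coupled particle filters and an exponentially growing bound for another. Two known facts guided our separation estimate: the link between moment Lyapunov exponents and the two-point motion of a flow \cite{baxendale}, and the optimality of the synchronous coupling of scalar diffusions among bicausal ones \cite{backhoff}. The remedy with complete likelihoods is a form of the classical mixture proposal \cite{owen,veach}.

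The remainder is arranged as follows. Section \ref{sec:model} gives the class of models. Section \ref{sec:method} recalls the method and states the results. Section \ref{sec:examples} constructs the examples and proves the lower bounds. The appendices contain the upper bounds and the estimates for the Euler scheme.

\section{Model}\label{sec:model}

A parameter $\theta\in\Theta\subseteq\mathbb{R}^{d_\theta}$ is drawn from a prior. Given $\theta$, the signal in $\mathbb{R}^d$ solves
$$
dX(t)=a_\theta(X(t))\,dt+b_\theta(X(t))\,dW(t),\qquad X(0)=x_0,
$$
with globally Lipschitz coefficients. Write $X_p=X(p\delta)$, where $\delta>0$ is the time between observations. Given $\theta$ and the signal, $Y_1,\dots,Y_n$ are independent with positive densities $g_\theta(X_p,\cdot)$. We denote by $\PP$ the resulting law of the record $Y_{1:n}$, and by $\pi$ the posterior of $(\theta,X_{0:n})$.

Fix a base step $h_0$ with $\delta/h_0$ an integer, and put $h_l=h_02^{-l}$. Let $X^l_p$ be the Euler approximation of $X_p$ with step $h_l$, driven by the same $W$, and let $\pi_l$ be the corresponding posterior. The Euler kernel with step $h$ over a time $\delta$ is $f_{\theta,h}$. Both $\delta$ and $h_0$ are part of the model and do not vary with $n$ or $\epsilon$.

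For $q\geq2$, let $\mathcal{M}_q$ be the class of models for which, with some $C<\infty$:
\begin{itemize}
\item[({\bf A1})] $|\log g_\theta(x,y)-\log g_\theta(x',y)|\leq C|x-x'|$ for all $\theta,x,x',y$.
\item[({\bf A2})] $\sup_{p\geq0}\E|X^l_p-X_p|^q\leq Ch_l^q$ for all $l\geq0$, with $\theta$ drawn from the prior.
\end{itemize}
For $q=2$, (A2) is a time-uniform form of the strong error assumption of \cite{jklz} with $\beta=2$. Our examples use signals of the following kind, for which we drop $\theta$ from $f_{\theta,h}$.
\begin{itemize}
\item[({\bf D})] $d=1$ and $dX=a(X)dt+dW$, where $a$ does not depend on $\theta$, is smooth with bounded derivatives of every positive order, and satisfies $a'>0$ somewhere.
\end{itemize}
The positive constants $c,C$ may change from line to line. They never depend on $n$, $\epsilon$, the level, the sample size, the record or the coupling.

\section{Method and Analysis}\label{sec:method}

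\subsection{Method}

A \emph{potential} is a locally Lipschitz function $\Phi:(0,\infty)^2\to(0,\infty)$ that is homogeneous of degree one and has $\Phi(1,1)=1$. It is \emph{subarithmetic} if, for some $\omega\in[0,1]$,
\begin{equation}\label{eq:sub}
\Phi(s,t)\leq\omega s+(1-\omega)t\qquad\text{for all }s,t>0.
\end{equation}
The power mean of order $r$ is subarithmetic exactly when $r\leq1$. No $\Phi\geq\max$ is subarithmetic.

A \emph{coupling} specifies, for each $l\geq1$, a Markov kernel $Q((x,x'),\cdot)$ with marginals $f_{\theta,h_l}(x,\cdot)$ and $f_{\theta,h_{l-1}}(x',\cdot)$. It does not depend on the record, and it depends on $\theta$ only through $(a_\theta,b_\theta)$. Synchronous, reflection, maximal and optimal transport couplings are all allowed. Let $\nu_l$ be the law of $(\theta,Z_{0:n})$ when $\theta$ follows the prior and $Z_p=(X_p,X'_p)$ moves by $Q$ from $(x_0,x_0)$. Within such a pair, $X_p$ denotes the fine Euler path. With $\Gamma$ as in \eqref{eq:gamma}, set
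$$
\Gamma_1=\prod_{p=1}^ng_\theta(x_p,y_p),\qquad
\Gamma_2=\prod_{p=1}^ng_\theta(x'_p,y_p),\qquad
H_i=\frac{\Gamma_i}{\Gamma},\qquad
d\check\pi_l=\frac{\Gamma\,d\nu_l}{\nu_l(\Gamma)}.
$$
For a test function $\varphi$ put $\varphi_1=\varphi(\theta,x_{0:n})$ and $\varphi_2=\varphi(\theta,x'_{0:n})$. From draws $U^1,\dots,U^N$ with law $\check\pi_l$, the increment $\pi_l(\varphi)-\pi_{l-1}(\varphi)$ is estimated in \cite{jklz} by
\begin{equation}\label{eq:inc}
E_l^N(\varphi)=\hat R_1-\hat R_2,\qquad
\hat R_i=\frac{\sum_{j=1}^N(\varphi_iH_i)(U^j)}{\sum_{j=1}^NH_i(U^j)}.
\end{equation}

\subsection{Multilevel Considerations}

An \emph{allocation} consists of levels $0\leq l_0\leq L$ and positive integers $N_{l_0},\dots,N_L$, chosen before the record is seen. In particular the coarsest level may increase with $n$ and $1/\epsilon$. The estimator $\hat\pi(\varphi)$ is the average of $\varphi$ over $N_{l_0}$ draws from $\pi_{l_0}$, plus $\sum_{l=l_0+1}^LE_l^{N_l}(\varphi)$. Unless stated otherwise all draws are independent, which separates the effect of the approximate coupling from the mixing of PMCMC. Define
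$$
\COST=n\sum_{l=l_0}^LN_l2^l,\qquad
\MSE=\sup_{\|\varphi\|\leq1}\E\big[(\hat\pi(\varphi)-\pi(\varphi))^2\,\big|\,Y_{1:n}\big].
$$
Here $\|\varphi\|$ is the larger of $\sup|\varphi|$ and the Lipschitz constant for the metric $|\theta-\theta'|+\sum_p|x_p-x'_p|$. The cost is proportional to the number of Euler steps in the sampled paths.

\subsection{Analysis}

The first result shows that the approximate coupling can misplace the parameter whatever the data are, unless the step is exponentially small in $n$.

\begin{theorem}\label{thm:collapse}
Assume (D), and let $\Phi$ be a potential that is not subarithmetic. Take the uniform prior on $[-1,1]$. There are a binary observation density, bounded away from zero and Lipschitz in $(\theta,x)$, and a number $\theta_1\in(0,1)$ with the following property. If $\delta$ and then $h_0$ are small enough, there are $c,C$ such that
$$
\check\pi_l(\theta\leq\theta_1)\leq2^{Cl}e^{-cn}
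$$
for all $n,l\geq1$, every record and every coupling. For $\Phi=\max$, any $\theta_1\in(0,1)$ may be prescribed.
\end{theorem}

\begin{cor}\label{cor:collapse}
In the setting of Theorem \ref{thm:collapse}, let the draws have the correct marginal laws and arbitrary dependence, as for stationary PMCMC with any number of particles. There is $c>0$ such that the following hold.
\begin{itemize}
\item[(i)] Suppose $\COST\leq e^{cn}$. For every record, with probability at least $1-e^{-cn}$, all the increments $E_l^{N_l}(\varphi)$ equal zero for every $\varphi$ that is constant on $\{\theta>\theta_1\}$.
\item[(ii)] There is a fixed function $\varphi^*(\theta,x_1)$ with $\|\varphi^*\|\leq1$ such that, for large $n$ and on a set of records of probability at least $1/4$, some level $l\geq1$ satisfies
$$
\E\big[\big(E_l^N(\varphi^*)-\pi_l(\varphi^*)+\pi_{l-1}(\varphi^*)\big)^2\,\big|\,Y_{1:n}\big]\geq c\qquad\text{for all }N\leq e^{cn}.
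$$
\end{itemize}
\end{cor}

Theorem 3.1 of \cite{jklz} bounds the last expectation by a constant times $h_{l-1}^\beta/N$. By (ii), that constant grows at least exponentially in $n$, so the conjectured time-uniformity fails. The next result shows that retuning the method does not restore it.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $q\geq2$ and let $\Phi$ be a potential.
\begin{itemize}
\item[(a)] If $\Phi$ is not subarithmetic, there are a model in $\mathcal{M}_q$ and $c>0$ such that, for all large $n$, all $\epsilon\in(0,1)$, every coupling and every allocation,
$$
\COST\leq\min\{cn\epsilon^{-3},e^{cn}\}\quad\Longrightarrow\quad\PP(\MSE>\epsilon^2)\geq1/4.
$$
\item[(b)] If $\Phi$ is subarithmetic and $\kappa<2+2/q$, there are a model in $\mathcal{M}_q$ and $c>0$ such that, for all large $n$ and $\epsilon=e^{-cn}$, every coupling and every allocation,
$$
\COST\leq\epsilon^{-\kappa}\quad\Longrightarrow\quad\PP(\MSE>\epsilon^2)\geq1/4.
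$$
\end{itemize}
Both models satisfy (D). They have a uniform prior on a compact interval and a binary observation density that is Lipschitz and bounded away from zero.
\end{theorem}

\begin{theorem}[Upper bounds]\label{thm:upper}
Fix $q\geq2$, a model in $\mathcal{M}_q$, a potential $\Phi$ and $\eta>0$, and use the synchronous coupling. There is $C$ such that, for all $n\geq1$ and $\epsilon\in(0,1)$, some allocation gives $\MSE\leq\epsilon^2$ on a set of records of probability at least $1-\eta$, with
$$
\COST\leq Cn^2\begin{cases}
\epsilon^{-3},&\text{for any }\Phi,\\
\epsilon^{-2-2/q},&\text{if $\Phi$ is subarithmetic},\\
\epsilon^{-2},&\text{if \eqref{eq:gamma} is replaced by }\Gamma=\max\{\Gamma_1,\Gamma_2\}.
\end{cases}
$$
\end{theorem}

Theorem \ref{thm:upper} is proved in Appendix \ref{app:tech}, and the other results in Section \ref{sec:examples}.

\subsection{A Return to Multilevel Considerations}

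Say that $\Phi$ \emph{achieves} $\kappa$ on $\mathcal{M}_q$ if the following holds for each model in $\mathcal{M}_q$ and each $\eta>0$. There is $C$ such that, for all $n$ and $\epsilon\in(0,1)$, some coupling and allocation have $\COST\leq Cn^C\epsilon^{-\kappa}$ and give $\MSE\leq\epsilon^2$ with probability at least $1-\eta$.

\begin{cor}[Optimal cost rate]
Let $q\geq2$. The least $\kappa$ that a potential achieves on $\mathcal{M}_q$ is $2+2/q$ if it is subarithmetic, and $3$ otherwise.
\end{cor}

\begin{proof}
These values are achieved by Theorem \ref{thm:upper}. Smaller ones are excluded by Theorem \ref{thm:lower}, taking $\epsilon=e^{-cn/3}$ in (a) and a slightly larger $\kappa$ in (b). In both cases $n^C$ is only a power of $\log(1/\epsilon)$.
\end{proof}

By this criterion the arithmetic and geometric means are optimal potentials. For $q>2$ they are strictly better than any $\Phi$ that keeps the weights below one.

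These are worst-case statements. The examples have small fixed $\delta$ and $h_0$, and part (b) is proved for $n$ proportional to $\log(1/\epsilon)$. The fixed-$n$ theory and the experiments of \cite{jklz} are not contradicted. Proposals that change the marginal dynamics, such as that of \cite{fang}, are not couplings in our sense. Finally, Theorems \ref{thm:lower} and \ref{thm:upper} concern independent draws, and we do not bound the additional cost of PMCMC.

\section{Examples}\label{sec:examples}

\subsection{A double-well signal}

Assume (D). Let $\mathcal{A}=a\partial+\frac12\partial^2$ be the generator and $P_t$ the semigroup. For a compact interval $I$ of positive length, let $\varrho(I)$ be the principal Dirichlet eigenvalue of $-(\mathcal{A}+a')$ on $I$. The following estimate, proved in Appendix \ref{app:euler}, underlies all the lower bounds.

\begin{proposition}\label{prop:sep}
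Let $K$ be a compact interval and $0<\lambda<\min_Ka'$. Let $u<v$ and let $I$ be a compact interval of positive length, such that $[u,v]$ and $I+[0,v-u]$ lie in the interior of $K$ and $a(\max I)>a(x_0)$. Let $\varrho>\max\{\varrho(I),0\}$. There are $\Lambda,\delta_0>0$, and for each $\delta\leq\delta_0$ constants $c,C$, such that the following hold for all sufficiently small steps $h$.
\begin{itemize}
\item[(i)] If $k\leq n$ and $he^{\lambda\delta k}\geq C$, then under every coupling of $f_h$ and $f_{2h}$ the event
$$
S=\{X_p\geq\min I,\ X'_p\leq\max I\text{ for }1\leq p<k\}\cap\{X_p\geq v,\ X'_p\leq u\text{ for }k\leq p\leq n\}
$$
has probability at least $c\,h\exp\{-\varrho\delta k-\Lambda\delta(n-k)\}$.
\item[(ii)] There is a bounded Lipschitz $F$, independent of $h$, with $ch\leq|f_hF(x_0)-P_\delta F(x_0)|\leq Ch$.
\end{itemize}
\end{proposition}

With the smallest admissible $k$, separation thus has probability at least of order $h^{1+\varrho/\lambda}$. Under (A2) it has probability $\mathcal{O}(h^q)$ for the synchronous coupling. The next lemma, proved in Appendix \ref{app:tech}, provides signals for which the two exponents are arbitrarily close.

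\begin{lemma}\label{lem:well}
Let $\sigma>q\geq2$. There is an odd drift satisfying (D), with $a(x)=x$ on an interval $K=[-R,R]$, and a symmetric interval $I\subset(-R,R)$ with $\varrho(I)=\sigma-1$, such that (A2) holds for $x_0=0$, every $\delta$ and all small $h_0$.
\end{lemma}

In both examples the prior is uniform on $[-\vartheta,1]$, with $\vartheta\geq1$, and $g_\theta(x,y)=g_0(y)$ for $\theta\leq0$. Let $\PP_0$ be the law of i.i.d.\ observations from $g_0$, with expectation $\E_0$, so that $\PP\geq\PP_0/2$. In the rest of this section we divide $\Gamma,\Gamma_1,\Gamma_2$ by $\prod_pg_0(y_p)$. This changes neither the targets nor the weights. All three functions then equal one for $\theta\leq0$, and $\E_0\Gamma_i=1$. We write $\theta_\pm=\max\{\pm\theta,0\}$.

\begin{lemma}\label{lem:base}
In this setting, with $\delta$ as in Proposition \ref{prop:sep} and $h_0$ small, there is $\varphi^*(\theta,x_1)$, vanishing for $\theta\geq0$, with $\|\varphi^*\|\leq1$, $\pi(\varphi^*)=0$ and $|\pi_l(\varphi^*)|\leq C2^{-l}$. For each $l$, with $\PP_0$-probability at least $9/10$,
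$$
|\pi_l(\varphi^*)|\geq c2^{-l},\qquad\Var_{\pi_l}(\varphi^*)\geq c.
$$
\end{lemma}

\begin{proof}
Let $\varphi^*$ be a small multiple of $\theta_-\{F(x_1)-P_\delta F(x_0)\}$. Conditionally on $\theta\leq0$, under $\pi$ or $\pi_l$, the parameter is uniform and the path is independent of it with its prior law. Hence $\pi(\varphi^*)=0$ and, by Proposition \ref{prop:sep}(ii), $|\pi_l(\varphi^*)|$ is comparable to $2^{-l}\pi_l(\theta\leq0)$. The variance of $F$ under $f_h(x_0,\cdot)$ tends to $\Var F(X(\delta))>0$, so $\Var_{\pi_l}(\varphi^*)\geq c\,\pi_l(\theta\leq0)$. The normalizing constant of $\pi_l$ has $\PP_0$-mean one. It is therefore at most $10$ with probability at least $9/10$, and then $\pi_l(\theta\leq0)\geq1/20$.
\end{proof}

\subsection{Potentials that are not subarithmetic}

\begin{proof}[Proof of Theorem \ref{thm:collapse}]
Put $\phi(s)=\Phi(1+s,1-s)$ for $|s|<1$. Suppose that $(\phi(s_2)-1)/s_2\leq(\phi(s_1)-1)/s_1$ whenever $s_1<0<s_2$. A number $t$ separating the two sides then gives $\phi(s)\leq1+ts$ for all $s$. Positivity forces $|t|\leq1$, and \eqref{eq:sub} follows with $\omega=(1+t)/2$. So the inequality fails for some $s_1<0<s_2$. For $y\in\{1,2\}$ define
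$$
g_\pm(y)=\omega_y(1\pm s_y),\qquad\omega_1=\frac{s_2}{s_2-s_1},\qquad\omega_2=\frac{-s_1}{s_2-s_1}.
$$
These are positive probability vectors, and $B:=\sum_y\Phi(g_+(y),g_-(y))=\sum_y\omega_y\phi(s_y)>1$. Let $g_0=\Phi(g_+,g_-)/B$.

By (D) there is a point where $a'>0$ and $a\neq a(x_0)$. Replacing $X$ by $-X$ if necessary, we may assume $a>a(x_0)$ there. Choose $K,I,u,v$ near this point, and $\lambda,\varrho$, as in Proposition \ref{prop:sep}. Let $m:\mathbb{R}\to[0,1]$ be smooth, with $m=0$ on $(-\infty,u]$ and $m=1$ on $[v,\infty)$. Set
$$
g_\theta(x,y)=(1-\theta_+)g_0(y)+\theta_+\{m(x)g_+(y)+(1-m(x))g_-(y)\}.
$$
Consider one factor $G=\Phi(g_\theta(x,y),g_\theta(x',y))/g_0(y)$ of $\Gamma$. It is bounded below by some $c_0\in(0,1)$. It tends to $1$ uniformly as $\theta\downarrow0$, and to $B$ as $\theta\uparrow1$ when $x\geq v$ and $x'\leq u$. Hence there are $0<\theta_1<\theta_2<1$ and $1\leq B_1<B_2$ such that
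$$
G\leq B_1\ \text{ if }\theta\leq\theta_1,\qquad G\geq B_2\ \text{ if }\theta\geq\theta_2,\ x\geq v,\ x'\leq u.
$$
For $\Phi=\max$ take $s_2=-s_1=1/2$. Then $G\leq1+\theta_+/2$, with equality when $x\geq v$ and $x'\leq u$, so any $\theta_1<\theta_2$ will do.

Let $\delta\leq\delta_0$ satisfy $c:=\log(B_2/B_1)-\Lambda\delta>0$. For $h=h_l$, the least $k$ allowed in Proposition \ref{prop:sep}(i) satisfies $k\leq Cl$. If $k>n$, the claim is trivial for large $C$. Otherwise, integrating over $\{\theta\geq\theta_2\}\cap S$ gives
$$
\nu_l(\Gamma)\geq\tfrac12(1-\theta_2)\,c_0^kB_2^{n-k}\,\nu_l(S)\geq2^{-Cl}B_2^ne^{-\Lambda\delta n}.
$$
Since $\nu_l(\Gamma\ind_{\theta\leq\theta_1})\leq B_1^n$, the result follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:collapse}]
Let $c$ and $C\geq1$ be as in Theorem \ref{thm:collapse}. The probability that some draw used in an increment has $\theta\leq\theta_1$ is at most $\sum_lN_l2^{Cl}e^{-cn}\leq\COST^Ce^{-cn}$. If no draw does, the two ratios in \eqref{eq:inc} coincide. This gives (i) with the constant $c/(C+1)$.

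For (ii), apply Lemma \ref{lem:base} at level $0$. On its event, $|\pi_0(\varphi^*)|$ is bounded below, and there is a fixed $l_1$ with $|\pi_{l_1}(\varphi^*)|\leq\frac12|\pi_0(\varphi^*)|$. So the true increment at some level $1\leq l\leq l_1$ is bounded away from zero. For $N\leq e^{cn/2}$ and large $n$, its estimate is zero with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Apply Theorem \ref{thm:collapse} to a drift from Lemma \ref{lem:well}. The model lies in $\mathcal{M}_q$. Let $c'$ be the constant of Corollary \ref{cor:collapse} and suppose $\COST\leq e^{c'n}$. Outside an event of probability $e^{-c'n}$, $\hat\pi(\varphi^*)$ equals the average at level $l_0$, which is bounded by one. For the records given by Lemma \ref{lem:base} at level $l_0$,
$$
\MSE\geq c\big(4^{-l_0}+N_{l_0}^{-1}\big)-e^{-c'n}\geq c\big(N_{l_0}2^{l_0}\big)^{-2/3}-e^{-c'n}\geq\frac c2\Big(\frac n{\COST}\Big)^{2/3}
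$$
when $n$ is large. These records have $\PP$-probability at least $9/20$.
\end{proof}

\subsection{Subarithmetic potentials}

Assume \eqref{eq:sub}, and take $a,K,I$ from Lemma \ref{lem:well}, with $x_0=0$. Let $\vartheta=10^4$ and
$$
g_\theta(x,y)=\tfrac12\big(1+\tfrac12\theta_+m(x)y\big),\qquad y\in\{-1,1\},
$$
where $m:\mathbb{R}\to[0,1]$ is smooth. Choose $u<v$ in the interior of $K$, close enough together for Proposition \ref{prop:sep}, as follows.

If $\omega\leq1/2$, take $v\leq\min I$, with $m=1$ on $(-\infty,u]$ and $m=0$ on $[v,\infty)$. Then on $S$,
\begin{equation}\label{eq:onS}
m(x_p)=0\quad(1\leq p\leq n),\qquad m(x'_p)=1\quad(k\leq p\leq n).
\end{equation}
If $\omega>1/2$, take $u\geq\max I$, with $m=0$ on $(-\infty,u]$ and $m=1$ on $[v,\infty)$. Then \eqref{eq:onS} holds with the two paths exchanged. The proof below is symmetric under this exchange, so we write it for $\omega\leq1/2$.

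The next bound does not decrease with $N$, over an exponentially long range of $N$. Put $b_0=(\sqrt5+\sqrt3)/4<1$.

\begin{lemma}\label{lem:floor}
Let $l\geq1$, $k\leq n$ and $20e\sqrt N\,b_0^{n-k}\leq1$. There is $\varphi$ with $\|\varphi\|\leq1$ such that, with $\PP_0$-probability at least $4/5$,
$$
\Var\big(E_l^N(\varphi)\,\big|\,Y_{1:n}\big)\geq c\,n^{-3}\nu_l(S).
$$
\end{lemma}

\begin{proof}
We first find a set on which $H_1$ is of order $N$. For a pair of paths $z\in S$ we have $\Gamma_1=1$, so $H_1=1/\Gamma$. At $\theta=1$, \eqref{eq:sub} gives
$$
\Gamma(1,z)\leq\prod_{p=1}^n\Big(1+\frac{1-\omega}2m(x'_p)y_p\Big).
$$
By \eqref{eq:onS} and $1-\omega\geq1/2$, it follows that $\E_0\Gamma(1,z)^{1/2}\leq b_0^{n-k}$. Hence $\PP_0(H_1(1,z)<e^2N)\leq1/20$. The law of $z$ under $\nu_l$ depends neither on the record nor on $\theta$. By Fubini's theorem and Markov's inequality, with $\PP_0$-probability at least $9/10$, the paths with $H_1(1,z)\geq e^2N$ carry at least half the mass of $S$.

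The map $\theta\mapsto\log H_1(\theta,z)$ vanishes for $\theta\leq0$ and is $C_0n$-Lipschitz for a constant $C_0$. For the paths just described, it thus lies in $[1+\log N,2+\log N]$ on a set of $\theta$ of length at least $1/(C_0n)$. Therefore
\begin{equation}\label{eq:A}
A=\{z\in S,\ eN\leq H_1\leq e^2N\}\qquad\text{satisfies}\qquad\nu_l(A)\geq c\,\nu_l(S)/n.
\end{equation}
On $A$ we have $\theta\geq1/(C_0n)$. So the function $\varphi=\min\{1,C_0n\theta_+\}(1-m(x_n))$ has $\varphi_1=1$ and $\varphi_2=0$ on $A$. It takes values in $[0,1]$ and vanishes for $\theta\leq0$.

Next we show that both ratios in \eqref{eq:inc} are usually small. By \eqref{eq:sub}, $\E_0\Gamma\leq1$. With $\PP_0$-probability at least $9/10$, therefore,
$$
\nu_l\big(\ind_{\theta>0}(\Gamma+\Gamma_1+\Gamma_2)\big)\leq30/(\vartheta+1)\leq0.003.
$$
Fix a record for which this and \eqref{eq:A} hold. Then $1/2\leq\nu_l(\Gamma)\leq2$, $\check\pi_l(H_1)\leq2$ and $\check\pi_l(\ind_{\theta>0}(1+H_i))\leq1/100$. Consider $\hat R_i$ formed from any number $j\geq1$ of draws. If at least half of them have $\theta\leq0$, its denominator is at least $j/2$. The contrary event has probability at most $2\check\pi_l(\theta>0)$. Thus
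\begin{equation}\label{eq:small}
\E\hat R_i\leq2\check\pi_l\big(\ind_{\theta>0}(1+H_i)\big)\leq1/50,
\end{equation}
and in particular $\E E_l^N(\varphi)\leq1/50$.

Now condition on a value of $U^1$ in $A$. The other weights $H_1(U^j)$ have total mean at most $2N$, so Jensen's inequality gives $\E[\hat R_1|U^1]\geq e/(e+2)>1/2$. Since $\varphi_2(U^1)=0$, the ratio $\hat R_2$ is at most the one formed from the other draws, and is zero if $N=1$. By \eqref{eq:small},
$$
\E[E_l^N(\varphi)|U^1]-\E E_l^N(\varphi)\geq1/3\qquad\text{on }\{U^1\in A\}.
$$
The spaces of centred functions of the individual draws are mutually orthogonal. Bessel's inequality, and $\Gamma\geq1/(e^2N)$ on $A$, give
$$
\Var E_l^N(\varphi)\geq N\,\Var\big(\E[E_l^N(\varphi)|U^1]\big)\geq\frac{N\check\pi_l(A)}9\geq\frac{\nu_l(A)}{18e^2}.
$$
It remains to use \eqref{eq:A} and to divide $\varphi$ by $\|\varphi\|\leq Cn$.
\end{proof}

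\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Choose $\zeta$ with $\max\{0,\kappa-2\}<\zeta<2/q$, and note that $\zeta<1$. Take $\sigma>q$ with $\sigma\zeta<2$ in Lemma \ref{lem:well}. Take $\lambda\in(0,1)$ and $\varrho>\sigma-1$ with $\zeta(1+\varrho/\lambda)<2$. Put $\tau=2/\log(1/b_0)$. Since $\Lambda$ does not depend on $\delta$, we can fix $\delta\leq\delta_0$ such that
$$
\zeta_*:=\zeta(1+\varrho/\lambda)+\Lambda\delta\tau<2.
$$
Then fix a small $h_0$. The model lies in $\mathcal{M}_q$. Given $n$, define $\epsilon$ and $k$ by
$$
n=\Big(\frac\zeta{\lambda\delta}+\tau\Big)\log\frac1\epsilon,\qquad k=\Big\lceil\frac\zeta{\lambda\delta}\log\frac1\epsilon\Big\rceil.
$$
Let $C_*$ be the constant $C$ of Proposition \ref{prop:sep}(i), and let $\COST\leq\epsilon^{-\kappa}$. The levels are independent, so the variance of any one term is a lower bound for the MSE. There are three cases.

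\emph{Case 1: $h_{l_0}<2C_*\epsilon^\zeta$.} Then $N_{l_0}\leq C\epsilon^{\zeta-\kappa}$, and Lemma \ref{lem:base} gives $\MSE\geq c\epsilon^{\kappa-\zeta}$.

\emph{Case 2: $h_{l_0}\geq2C_*\epsilon^\zeta$ and $L=l_0$.} The bias bound in Lemma \ref{lem:base} gives $\MSE\geq c\epsilon^{2\zeta}$.

\emph{Case 3: $h_{l_0}\geq2C_*\epsilon^\zeta$ and $L>l_0$.} At $l=l_0+1$ we have $h_le^{\lambda\delta k}\geq C_*$, so $\nu_l(S)\geq c\epsilon^{\zeta_*}$ by Proposition \ref{prop:sep}. Also $N_l\leq\epsilon^{-3}$ and $b_0^{n-k}\leq\epsilon^2/b_0$, so Lemma \ref{lem:floor} applies for large $n$. It gives $\MSE\geq cn^{-3}\epsilon^{\zeta_*}$.

Each bound exceeds $\epsilon^2$ for large $n$. Each holds with $\PP_0$-probability at least $4/5$, and hence with $\PP$-probability at least $2/5$.
\end{proof}

\appendix

\section{Technical Results}\label{app:tech}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
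It suffices to obtain $\MSE\leq C\epsilon^2$. We start with a subarithmetic $\Phi$.

Let $\nu$ be the joint prior law of $\theta$, the exact signal $X$ and all the synchronous approximations $X^l$. Let $\Gamma_0$ be the likelihood along $X$, so that $\nu(\Gamma_0)$ is the density of the record. At level $l\geq1$, regard $\Gamma,\Gamma_1,\Gamma_2$ and $\check\pi_l$ as defined on this larger space. Put $s_l=n2^{-l}$ and
$$
D_l=\sum_{p=1}^n\big(|X^l_p-X_p|+|X^{l-1}_p-X_p|\big),\qquad
T_l=\frac{\Gamma_0+\Gamma_1+\Gamma_2+\Gamma}{\nu(\Gamma_0)},\qquad
M_l=\nu\big(T_l\{1+(D_l/s_l)^q\}\big).
$$
Then $M_l\geq1$ and
\begin{equation}\label{eq:mom}
\nu(T_lD_l^j)\leq M_ls_l^j\qquad(0\leq j\leq q).
\end{equation}
By (A2), $\nu(D_l^q)\leq Cs_l^q$. Each $\Gamma_i$ integrates to one over the record, and by \eqref{eq:sub} the integral of $\Gamma$ is at most one. Averaging over the record cancels the denominator of $T_l$, so $\E M_l\leq C$. For any fixed $1\leq l_0\leq L$, Markov's inequality and a union bound show that, with probability at least $1-\eta$,
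\begin{equation}\label{eq:good}
M_L\leq C_\eta,\qquad M_l\leq C_\eta2^{(l-l_0)/8}\quad(l\geq l_0),
\end{equation}
where $C_\eta$ depends only on $\eta$ and the model. For a small constant $c\in(0,1)$, let $l_0$ and $L$ be the least levels with $s_{l_0}\leq c\epsilon^{2/q}$ and $s_L\leq c\epsilon$. Set
$$
N_l=\big\lceil\epsilon^{-2}2^{-3(l-l_0)/2}\big\rceil,
$$
and fix a record satisfying \eqref{eq:good}.

On $\{D_l\leq1\}$, the logarithm of the ratio of any two of $\Gamma_0,\Gamma_1,\Gamma_2,\Gamma$ is at most $CD_l$ in absolute value. This follows from (A1) and the fact that $t\mapsto\log\Phi(1,e^t)$ is locally Lipschitz and vanishes at zero. Hence any two of these functions differ by at most $CD_lT_l\nu(\Gamma_0)$, a bound that is trivial on $\{D_l>1\}$. By \eqref{eq:mom}, their integrals differ by at most $CM_ls_l\nu(\Gamma_0)$. For small $c$, all four integrals lie in $[\frac12\nu(\Gamma_0),\frac32\nu(\Gamma_0)]$ at every level $l\geq l_0$. The same estimates give, for $\|\varphi\|\leq1$,
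$$
|\pi_L(\varphi)-\pi(\varphi)|\leq CM_Ls_L\leq C\epsilon,\qquad(1+H_1+H_2)\,d\check\pi_l\leq2T_l\,d\nu.
$$

Fix $l>l_0$. Write $A_i=\check\pi_l(\varphi_iH_i)$, $B_i=\check\pi_l(H_i)\in[1/3,3]$ and $R_i=A_i/B_i$. Write $A=A_1-A_2$, $B=B_1-B_2$ and $\Delta=R_1-R_2$, so that $|B|\leq CM_ls_l$. Hats denote the empirical versions. From $B_1\Delta=A-R_2B$ and its empirical counterpart,
\begin{align*}
B_1(\hat\Delta-\Delta)&=(\hat A-A)-\hat R_2(\hat B-B)-B(\hat R_2-R_2)-(\hat B_1-B_1)\hat\Delta,\\
B_2(\hat R_2-R_2)&=(\hat A_2-A_2)-\hat R_2(\hat B_2-B_2).
\end{align*}
Since $|\hat R_i|\leq1$, the error $|\hat\Delta-\Delta|$ is at most $4$. It is also at most $C$ times the sum of the absolute errors of the empirical means of the four functions
$$
\varphi_1H_1-\varphi_2H_2,\qquad H_1-1,\qquad H_2-1,\qquad B\varphi_2H_2.
$$
Each is bounded by $C(D_l+M_ls_l)$ on $\{D_l\leq1\}$, and by $C(1+H_1+H_2)$ everywhere. Split each function at $D_l=1$. Estimate the error of the first part in $L^2$, and that of the second in $L^1$ using $\ind_{D_l>1}\leq D_l^q$. By \eqref{eq:mom} and the inequality $\min\{4,s+t\}^2\leq2s^2+8t$ for $s,t\geq0$,
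\begin{equation}\label{eq:level}
\E(\hat\Delta-\Delta)^2\leq C\big(M_l^2s_l^2/N_l+M_ls_l^q\big).
\end{equation}
The average at level $l_0$ has variance at most $\epsilon^2$. Minkowski's inequality and \eqref{eq:good} now give
$$
\MSE^{1/2}\leq C\epsilon+C\sum_{j\geq1}\big(\epsilon s_{l_0}2^{-j/8}+s_{l_0}^{q/2}2^{j/16-qj/2}\big)\leq C\epsilon.
$$
Moreover $\COST\leq Cn(\epsilon^{-2}2^{l_0}+2^L)\leq Cn^2\epsilon^{-2-2/q}$.

For arbitrary $\Phi$, take $l_0=L$. No increment is used, and the bias bound above gives the cost $Cn^2\epsilon^{-3}$.

Finally let $\Gamma=\max\{\Gamma_1,\Gamma_2\}$. Its integral over the record is at most two, so the same argument applies. Now $H_i\leq1$, so the four functions are bounded by $C(D_l+M_ls_l)$ everywhere, and the last term of \eqref{eq:level} is absent. We may therefore take for $l_0$ the least level with $s_{l_0}\leq c$, which gives the cost $Cn^2\epsilon^{-2}$.
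\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:well}]
For $s>1$, let $\psi_s$ be the even solution of $\frac12\psi''+x\psi'=-s\psi$ with $\psi_s(0)=1$. It has a first positive zero $R_s$. Indeed, $\phi=e^{x^2}\psi_s$ satisfies $(e^{-x^2}\phi')'=-2(s-1)e^{-x^2}\phi$, so if $\phi$ stayed positive we would have $\phi'\leq-ce^{x^2}$ for $x\geq1$, a contradiction. By Sturm comparison, $R_s$ is strictly decreasing in $s$. Fix $s\in(q,\sigma)$ and $R\in(R_\sigma,R_s)$, and let $I=[-R_\sigma,R_\sigma]$. Any drift equal to $x$ on $[-R,R]$ has $\varrho(I)=\sigma-1$, with eigenfunction $\psi_\sigma$.

For small $\ell>0$, cutting off $\psi_s'$ smoothly gives a positive, even, smooth function $\Psi$ that equals $\psi_s$ on $[0,R+\ell]$, is constant on $[R+2\ell,\infty)$, and satisfies $(x-R)|\Psi'(x)|\leq\Psi(x)$ for $x\geq R$. Let $\xi$ be smooth and nondecreasing, with $\xi=0$ on $[0,R]$ and $\xi=1$ on $[R+\ell,\infty)$. For a constant $B>1$, define the odd drift $a$ by
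$$
a(x)=x-B\int_0^x\xi(t)\,dt,\qquad x\geq0.
$$
As $\int_0^x\xi\leq(x-R)_+\xi(x)$, we have for $x\geq0$
$$
(\mathcal{A}+qa')\Psi\leq\tfrac12\Psi''+x\Psi'+q\Psi-B(q-1)\xi\Psi.
$$
The right side is at most $-(s-q)\Psi$ on $[0,R+\ell]$, and also on $[R+\ell,\infty)$ once $B$ is large. By symmetry $(\mathcal{A}+qa')\Psi\leq-(s-q)\Psi$ on $\mathbb{R}$. Since $\Psi$ is bounded above and away from zero, It\^o's formula gives
$$
\sup_x\E_x\exp\Big\{q\int_0^ta'(X(r))\,dr\Big\}\leq Ce^{-(s-q)t}.
$$
The derivative of the flow in its starting point is $\exp\int_0^ta'(X(r))dr$. So two solutions started from $x,x'$ with the same noise are within $Ce^{-ct}|x-x'|$ in $L^q$ at time $t$.

The function $a(x)+(B-1)x$ is bounded. If $h_0(B-1)<1$, each Euler chain is therefore a stable Gaussian autoregression plus a uniformly bounded term, and all its moments are bounded uniformly in time and level. For additive noise the Euler and Milstein schemes coincide, so the $L^q$ error over one interval of length $\delta$, from a common point $x$, is at most $Ch(1+x^2)$ \cite[Chapter 10]{kp}. For $0\leq j\leq p$, consider the path that follows the Euler scheme until time $j\delta$ and the exact flow afterwards. Comparing consecutive values of $j$, and using the independence of Brownian increments, gives
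$$
\|X^l_p-X_p\|_{L^q}\leq C\sum_{j=1}^pe^{-c\delta(p-j)}h_l\leq Ch_l.\qedhere
$$
\end{proof}

\section{Coupling Euler Approximations}\label{app:euler}

We prove Proposition \ref{prop:sep}. A \emph{window} is a smooth function $w\geq0$, not identically zero, together with a compact interval $I_w$ outside which it vanishes. Put
$$
F_{w,r}(x)=\int_{-\infty}^{x-r}w(t)\,dt,\qquad F_w=F_{w,0},\qquad V_{w,r}(x,x')=\big(F_{w,r}(x)-F_w(x')\big)_+.
$$
Observe that
\begin{equation}\label{eq:pos}
V_{w,r}(x,x')>0\quad\Longrightarrow\quad x>\min I_w+r,\qquad x'<\max I_w.
\end{equation}
The mean of $V_{w,r}$ after one step can be bounded below using only the marginals of the coupling. We use this to increase $r$ from order $h$ to order one. Throughout, $\delta$ is fixed before $h$, and the terms $\mathcal{O}(h^2)$ and $o(h)$ may depend on $\delta$ and on the windows.

\paragraph{Step 1: a bound for all couplings.}
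Let $2h\sup|a'|<1$, so that $f_h$ and $f_{2h}$ preserve nondecreasing functions. Suppose that windows $w,\tilde w$ and numbers $r,\tilde r\geq0$, $\rho>0$ satisfy, for all $t\in I_w$,
\begin{align}
f_hF_{\tilde w,\tilde r}(t+r)&\geq f_{2h}F_{\tilde w}(t),\label{eq:c1}\\
(f_{2h}F_{\tilde w})'(t)&\geq\rho\,w(t).\label{eq:c2}
\end{align}
Then every coupling satisfies $QV_{\tilde w,\tilde r}\geq\rho V_{w,r}$. To see this, let $V_{w,r}(x,x')>0$, and put $t=\min\{x-r,\max I_w\}$ and $t'=\max\{x',\min I_w\}$. Both points lie in $I_w$, and $t'<t$. Hence
\begin{align*}
QV_{\tilde w,\tilde r}(x,x')&\geq f_hF_{\tilde w,\tilde r}(x)-f_{2h}F_{\tilde w}(x')\geq f_hF_{\tilde w,\tilde r}(t+r)-f_{2h}F_{\tilde w}(t')\\
&\geq f_{2h}F_{\tilde w}(t)-f_{2h}F_{\tilde w}(t')\geq\rho\int_{t'}^tw=\rho V_{w,r}(x,x').
\end{align*}

\paragraph{Step 2: bridges and the weak error.}
Let $J_{s,t}=\exp\int_s^ta'(X(r))dr$, so that $(P_tF_w)'(x)=\E_x[J_{0,t}w(X(t))]$. Write $\E^{x,\bar x}$ for expectation under the diffusion bridge from $x$ to $\bar x$ in time $\delta\leq1$. By Girsanov's theorem, its density relative to the Brownian bridge is proportional to $\exp\{-\frac12\int_0^\delta(a^2+a')(X(s))ds\}$. This function is bounded above. By Jensen's inequality its Brownian bridge mean is bounded below for $x,\bar x\in K\cup\{x_0\}$. For such endpoints, with $C$ independent of $\delta$,
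\begin{equation}\label{eq:bridge}
\E^{x,\bar x}\sup_{s\leq\delta}\big|X(s)-x-s(\bar x-x)/\delta\big|\leq C\sqrt\delta.
\end{equation}
Put $\gamma=e^{\lambda\delta}$ and $c_1=\frac12(\min_Ka'-\lambda)$. For small $\delta$ it follows that
\begin{equation}\label{eq:expand}
\E^{x,\bar x}J_{0,\delta}\geq1+\delta\big(\min_Ka'-C\sqrt\delta\big)\geq\gamma+c_1\delta\qquad(x,\bar x\in K).
\end{equation}

We use the Talay--Tubaro expansion \cite{tt}. Under (D), for smooth $F$ with bounded derivatives, it reads
\begin{equation}\label{eq:tt}
f_hF=P_\delta F-h\,\mathcal{E}F+\mathcal{O}(h^2),\qquad
\mathcal{E}F=\frac12\int_0^\delta P_s\mathcal{B}P_{\delta-s}F\,ds,\qquad
\mathcal{B}\psi=(\mathcal{A}a)\psi'+a'\psi''.
\end{equation}
The remainder is uniform on compact sets and depends on $F$ only through bounds on finitely many derivatives. In particular it is uniform over translates of $F$. Direct differentiation gives $\mathcal{B}\psi=\mathcal{A}(a\psi')-a(\mathcal{A}\psi)'+aa'\psi'$. The first two terms contribute the $s$-derivative of $P_s\{a(P_{\delta-s}F)'\}$, so
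$$
2\mathcal{E}F=P_\delta(aF')-a(P_\delta F)'+\int_0^\delta P_s\{aa'(P_{\delta-s}F)'\}\,ds.
$$
Using $J_{0,\delta}=1+\int_0^\delta a'(X(s))J_{s,\delta}ds$, we obtain $\mathcal{E}F_w(x)=\E_x[w(X(\delta))\chi(x,X(\delta))]$, where
$$
2\chi(x,\bar x)=a(\bar x)-a(x)+\E^{x,\bar x}\int_0^\delta\{a(X(s))-a(x)\}a'(X(s))J_{s,\delta}\,ds.
$$
By \eqref{eq:bridge}, for $x,\bar x\in K\cup\{x_0\}$ and with $C$ independent of $\delta$,
\begin{equation}\label{eq:chi}
|2\chi(x,\bar x)-a(\bar x)+a(x)|\leq C\delta\big(|\bar x-x|+\sqrt\delta\big).
\end{equation}

\paragraph{Step 3: three windows and condition \eqref{eq:c2}.}
For a small $\ell>0$ independent of $\delta$, set
$$
I_1=[\max I-\delta^2,\max I],\qquad I_2=I,\qquad I_3=[u-\ell,u],\qquad\bar r=v-u+\ell.
$$
The hypotheses allow $\ell$ to be chosen so that, for all small $\delta$, $I_1\subset I$ and $I_i+[0,\gamma\bar r]\subset K$ for each $i$. Fix $\Lambda>\max\{\varrho(I_3),0\}$, which does not depend on $\delta$.

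For any window $w$, the derivative $(f_{2h}F_w)'(t)$ is the mean of $w$ at the endpoint of the Euler path from $t$, multiplied by the product of the factors $1+2ha'$ along that path. By strong convergence of the Euler scheme, it converges uniformly on $K$ to
$$
\mathcal{T}w(t):=\E_t[J_{0,\delta}w(X(\delta))],
$$
which is continuous and positive. Hence \eqref{eq:c2} holds for any two given windows in $K$, with some $\rho>0$, for all small $h$.

We need better constants for $I_2$ and $I_3$. Let $\psi\geq0$ be the principal eigenfunction on $I$, extended by zero. It\^o's formula up to the exit time from $I$ gives $\mathcal{T}\psi\geq e^{-\varrho(I)\delta}\psi$. Also $\mathcal{T}\psi$ is bounded away from zero on $I$. Choose a window $w_2\leq\psi$, with interval $I_2$, that is sufficiently close to $\psi$ in the uniform norm. For small $h$,
$$
(f_{2h}F_{w_2})'\geq e^{-(\varrho-\varrho(I))\delta}\,\mathcal{T}\psi\geq e^{-\varrho\delta}w_2\qquad\text{on }I.
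$$
Thus \eqref{eq:c2} holds for $(w_2,w_2)$ with $\rho=e^{-\varrho\delta}$. In the same way choose $w_3$ on $I_3$ so that it holds for $(w_3,w_3)$ with $\rho=e^{-\Lambda\delta}$. Let $w_1$ be any window on $I_1$.

\paragraph{Step 4: condition \eqref{eq:c1}.}
Let $w,\tilde w\in\{w_1,w_2,w_3\}$, $t\in I_w$ and $0\leq s\leq r\leq\bar r$. Conditioning on $X(\delta)$ and using \eqref{eq:expand},
$$
\frac d{ds}P_\delta F_{\tilde w,\gamma s}(t+s)=\E_{t+s}\big[\tilde w(X(\delta)-\gamma s)(J_{0,\delta}-\gamma)\big]\geq c_1\delta\,\E_{t+s}\tilde w(X(\delta)-\gamma s).
$$
Together with \eqref{eq:tt}, this gives
\begin{align}
f_hF_{\tilde w,\gamma r}(t+r)-f_{2h}F_{\tilde w}(t)\geq{}&c_1\delta\int_0^r\E_{t+s}\tilde w(X(\delta)-\gamma s)\,ds\notag\\
&-h\,\mathcal{E}F_{\tilde w,\gamma r}(t+r)+2h\,\mathcal{E}F_{\tilde w}(t)+\mathcal{O}(h^2).\label{eq:margin}
\end{align}
The integrand is continuous and positive on the compact range of $(t,s)$, and the other terms are $\mathcal{O}(h)$. So there is $C_1$, independent of $h$, such that \eqref{eq:c1} holds whenever $C_1h\leq r\leq\bar r$ and $\tilde r\leq\gamma r$.

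The narrow window $w_1$ handles smaller $r$. Put $\alpha=\frac14\{a(\max I)-a(x_0)\}>0$. By \eqref{eq:chi}, $|\chi|\leq C\delta^{3/2}\leq\frac12c_1\alpha\delta$ on $I_1\times I_1$ when $\delta$ is small. For $w=\tilde w=w_1$ and $\alpha h\leq r\leq C_1h$, the right side of \eqref{eq:margin} is therefore, uniformly in $t$ and $r$,
$$
c_1\delta rP_\delta w_1(t)+h\,\mathcal{E}F_{w_1}(t)+o(h)\geq\tfrac12c_1\alpha\delta hP_\delta w_1(t)+o(h).
$$
This is positive for small $h$. So \eqref{eq:c1} also holds for $(w_1,w_1)$ when $\alpha h\leq r\leq C_1h$ and $\tilde r\leq\gamma r$.

\paragraph{Step 5: the first move.}
By \eqref{eq:chi}, $\chi(x_0,\bar x)\geq3\alpha/2$ for $\bar x\in I_1$ and small $\delta$. Hence $\mathcal{E}F_{w_1}(x_0)\geq\frac32\alpha P_\delta w_1(x_0)>0$. By \eqref{eq:tt} this proves (ii), with $F=F_{w_1}$. It also shows that, under every coupling,
\begin{equation}\label{eq:seed}
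\E V_{w_1,\alpha h}(Z_1)\geq f_hF_{w_1,\alpha h}(x_0)-f_{2h}F_{w_1}(x_0)=h\{\mathcal{E}F_{w_1}(x_0)-\alpha P_\delta w_1(x_0)\}+o(h)\geq ch.
\end{equation}

\paragraph{Step 6: iteration.}
Let $r_p=\min\{\alpha h\gamma^{p-1},\bar r\}$, and let $p_0$ be the first $p\geq1$ with $\alpha\gamma^{p-1}\geq C_1$. This index does not depend on $h$. Take the constant $C$ in (i) to be at least $\gamma\bar r/\alpha$. Then $r_k=\bar r$, and for small $h$ we have $k>p_0+1$ and $C_1h\leq\bar r$. Define
$$
V_p=\begin{cases}V_{w_1,r_p},&1\leq p\leq p_0,\\V_{w_2,r_p},&p_0<p<k,\\V_{w_3,\bar r},&k\leq p\leq n.\end{cases}
$$
By Steps 1, 3 and 4, $QV_{p+1}\geq\rho_pV_p$ for every coupling. Here $\rho_p=e^{-\varrho\delta}$ for $p_0<p<k-1$ and $\rho_p=e^{-\Lambda\delta}$ for $p\geq k$. The remaining $p_0+1$ factors are positive constants. The Markov property and \eqref{eq:seed} give
$$
\E\Big[V_n(Z_n)\prod_{p=1}^{n-1}\ind_{\{V_p(Z_p)>0\}}\Big]\geq\E V_1(Z_1)\prod_{p=1}^{n-1}\rho_p\geq c\,h\,e^{-\varrho\delta k-\Lambda\delta(n-k)}.
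$$
The variable on the left is at most $\int w_3$, and by \eqref{eq:pos} it vanishes outside $S$. This proves (i). \qed

\begin{thebibliography}{99}

\bibitem{backhoff}
{\sc Backhoff-Veraguas}, J., {\sc K\"allblad}, S. \& {\sc Robinson}, B. A. (2022). Adapted Wasserstein distance between the laws of SDEs. arXiv:2209.03243.

\bibitem{baxendale}
{\sc Baxendale}, P. H. \& {\sc Stroock}, D. W. (1988). Large deviations and stochastic flows of diffeomorphisms. {\it Probab. Theory Related Fields}, 80, 169--215.

\bibitem{chada}
{\sc Chada}, N. K., {\sc Franks}, J., {\sc Jasra}, A., {\sc Law}, K. J. H. \& {\sc Vihola}, M. (2021). Unbiased inference for discretely observed hidden Markov model diffusions. {\it SIAM/ASA J. Uncertain. Quantif.}, 9, 763--787. Preprint: arXiv:1807.10259.

\bibitem{fang}
{\sc Fang}, W. \& {\sc Giles}, M. B. (2018). Multilevel Monte Carlo method for ergodic SDEs without contractivity. arXiv:1803.05932.

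\bibitem{giles}
{\sc Giles}, M. B. (2008). Multilevel Monte Carlo path simulation. {\it Oper. Res.}, 56, 607--617.

\bibitem{jklz}
{\sc Jasra}, A., {\sc Kamatani}, K., {\sc Law}, K. J. H. \& {\sc Zhou}, Y. (2017). Bayesian static parameter estimation for partially observed diffusions via multilevel Monte Carlo. arXiv:1701.05892.

\bibitem{jasrayu}
{\sc Jasra}, A. \& {\sc Yu}, F. (2018). Central limit theorems for coupled particle filters. arXiv:1810.04900.

\bibitem{kp}
{\sc Kloeden}, P. E. \& {\sc Platen}, E. (1992). {\it Numerical Solution of Stochastic Differential Equations}. Springer: Berlin.

\bibitem{owen}
{\sc Owen}, A. \& {\sc Zhou}, Y. (2000). Safe and effective importance sampling. {\it J. Amer. Statist. Assoc.}, 95, 135--143.

\bibitem{saporiti}
{\sc Saporiti}, R., {\sc Nobile}, F. \& {\sc Jasra}, A. (2026). Multilevel Markov chain Monte Carlo for a class of partially observed diffusions with noiseless observations. arXiv:2612.00241.

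\bibitem{tt}
{\sc Talay}, D. \& {\sc Tubaro}, L. (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. {\it Stochastic Anal. Appl.}, 8, 483--509.

\bibitem{veach}
{\sc Veach}, E. \& {\sc Guibas}, L. J. (1995). Optimally combining sampling techniques for Monte Carlo rendering. In {\it Proceedings of SIGGRAPH '95}, 419--428.

\end{thebibliography}

\end{document}
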